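# Product Selection without Sequencing under the Cascade Browse Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the cascade browse model of Tang and Yuan, a consumer scans a list, stops at random, and chooses among the products she has seen. We ask what fraction of the optimal revenue a platform can keep if it selects the products but cannot order them. Under the Multinomial Logit (MNL) model, the tight guarantee is $1-1/e$ for a uniformly random order, $1/2$ for the worst order, and $1/e$ for an order that depends adversarially on the consumer's preferences. This holds with fixed revenues and with optimized prices, and we attain each guarantee up to any fixed $\epsilon$ in polynomial time. Over all random utility models with fixed nonnegative revenues, the tight guarantees are $6/\pi^2$, $1/2$ and $1/3$. Finally, suppose that under MNL the platform forms $k$ ordered tiers and an adversary orders each tier. Then the platform can keep a fraction $\cos^2\frac{\pi}{2k+2}$, and its worst-case relative loss is $(\pi^2/6+o(1))/k^2$.

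## 1 Introduction

A platform that decides which products to list does not always decide the order in which they are read. Listings may be rotated among sellers, re-sorted by the consumer, or re-ranked by an intermediary who knows her tastes. We study the cost of this loss of control under the cascade browse model of Tang and Yuan [1]. In that model each product has its own probability of ending the search, so a badly placed product can hide everything behind it.

The question is suggested by the algorithms in [1]. They fix the last product, display the others in an arbitrary order, and earn $1/4-\epsilon$ of the optimal revenue. One may wonder how much of that loss is really due to ignoring the order. Our contributions are as follows.

1. We determine the worst-case ratio between the revenue of the best *set* and that of the best *sequence*, under the same cardinality constraint (Theorems 1–3).

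   | Order of display | MNL, fixed revenues or optimized prices | All random utility models, fixed revenues |
   |---|---|---|
   | Uniformly random | $1-1/e$ | $6/\pi^2$ |
   | Worst case | $1/2$ | $1/2$ |
   | Worst case for each consumer's preferences | $1/e$ | $1/3$ |

   The first two entries of the last column hold for every regular choice model. With optimized prices, one common markup suffices.

2. Under MNL, we compute sets that attain these guarantees up to any fixed $\epsilon$ in polynomial time (Theorem 4). In particular, we double the guarantee of [1] without fixing the position of any product.

3. Under MNL, we show that a coarse ranking recovers most of the loss (Theorem 5). Two, three and four tiers, each in its worst internal order, keep at least 75%, 85% and 90% of the optimum. We also find the exact asymptotic loss for $k$ tiers.

**Literature Review:** When revenue is additive over the browsed products, a given set is best sorted by a simple ratio [2]. Our question then becomes a prophet inequality for two-point random variables, and the constants in the MNL column are known in that form. The constant $1/2$ is classical [3], $1-1/e$ appears in [4, 5], and $1/e$ is the optimal constant for greedy contention resolution [6]. We borrow the threshold arguments of [3, 5], thinning probabilities that appear in [6], and the additive hard instances from this literature.

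Revenue under a choice model is neither additive nor monotone, because products cannibalize each other. We show that this has no effect on the three constants under MNL, using a property related to the restricted submodularity discussed in [7]. Under general choice models it lowers two of them. The MNL prophet inequalities of [8] address a different problem, in which product parameters are revealed to the seller online.

In display optimization [9] and product framing [10], the platform controls the order, and browsing depth does not depend on the products shown. Gallego et al. [10] obtain a $6/\pi^2$ approximation under a condition on the depth distribution. Our $6/\pi^2$ comes from the same kind of comparison with an exponential depth. Here depth depends on the products, and the constant is tight against the best sequence for every selection rule. Losses of order $1/k^2$ from $k$ priority classes are known in rationing and auctions [11, 12]. We are not aware of earlier results on the value of ordering in the cascade browse model.

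## 2 Preliminaries and Problem Formulation

**Some notations.** The products are $\Omega=[N]$, and at most $B$ can be displayed. For a vector $a$ and a set $A$, let $a(A)=\sum_{i\in A}a_i$. For a sequence $S$ and $i\in S$, let $S_{<i}$ be the set of products before $i$, and let $S_{\le i}=S_{<i}\cup\{i\}$.

### 2.1 Browsing and purchasing

Product $i$ has continuation probability $\theta_i\in[0,1]$. Put $h_i=1-\theta_i$. Each product $i$ is independently a *stopper* with probability $h_i$. The consumer browses $S$ up to and including the first stopper, or to the end if there is none. The browsed products form her consideration set $C$. The reachability of $i$ is $\Theta_i^S=\prod_{j\in S_{<i}}\theta_j$, and

$$\mathbb E[h(C)]=\sum_{i\in S}\Theta_i^Sh_i=1-\prod_{i\in S}\theta_i\le 1.\tag{1}$$

She buys $i\in C$ with probability $P_i(C)$, which yields revenue $\alpha_i$. Let $g(C)=\sum_{i\in C}\alpha_iP_i(C)$ and $f(S)=\mathbb E[g(C)]$.

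A choice model is *regular* if $P_i(A)\ge P_i(A')$ whenever $i\in A\subseteq A'$. In a *random utility model*, the consumer draws a strict ranking $\succ$ of $\Omega\cup\{0\}$, independently of the stoppers. She then takes her favorite element of $C\cup\{0\}$, where $0$ means no purchase. Such models are regular. MNL ranks the alternatives in increasing order of independent exponential variables with rates $\beta_i>0$ and $\beta_0=1$. This gives $P_i(C)=\beta_i/(1+\beta(C))$.

### 2.2 Problem formulation

We consider three settings. The first two are those of [1].

- **P.A:** MNL with fixed $\alpha_i\ge0$ and $\beta_i$.
- **P.B:** MNL with prices $p_i$ chosen by the platform. Given qualities $q_i$ and costs $c_i$, we have $\alpha_i=p_i-c_i$ and $\beta_i=e^{q_i-p_i}$.
- **P.G:** any regular choice model with fixed $\alpha_i\ge0$.

Let $\mathrm{OPT}$ be the optimal revenue over sequences of length at most $B$, and also over prices in P.B. A platform without control of the order chooses only a set $A$ with $|A|\le B$, together with prices in P.B. Its best revenue is denoted by

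- $V_{\rm ran}$ if $A$ is shown in uniformly random order;
- $V_{\rm wor}$ if an adversary orders $A$;
- $V_{\rm pre}$ if an adversary orders $A$ after seeing $\succ$.

Statements about $V_{\rm pre}$ assume a random utility model.

### 2.3 Revenue shares

In P.A and P.G, define the *share* of $i\in A$ as $x_i(A)=\alpha_iP_i(A)$.

In P.B, put $v_i=e^{q_i-c_i-1}$, and let $W$ be the inverse of $w\mapsto we^w$ on $[0,\infty)$. The maximum revenue from a consideration set $A$ is $W(v(A))$, attained at the common markup $p_i-c_i=1+W(v(A))$ [13]. At these prices product $i$ earns $x_i(A)=v_ie^{-W(v(A))}$. In P.B we therefore set $g(A)=W(v(A))$ and $f(S)=\mathbb E[g(C)]$. This $f(S)$ bounds the revenue of $S$ at any prices. Whenever we propose a set $A$, we price it at its common markup.

In all three settings, $x_i(A)$ is nonnegative and nonincreasing in $A$, and $g(A)=\sum_{i\in A}x_i(A)$. Let $O$ be a shortest sequence that maximizes $f$ subject to $|O|\le B$. Then $f(O)\ge\mathrm{OPT}$. For $u\in[0,1]$, define

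$$M_u(A)=\sum_{i\in A}x_i(A)\prod_{j\in A\setminus\{i\}}(1-uh_j).$$

**Lemma 1.** *A set $A$ earns at least $\sum_{i\in A}\Theta_i^Sx_i(A)$ in the order $S$, at least $\int_0^1M_u(A)\,du$ in random order, and at least $M_1(A)$ in any preference-dependent order.*

*Proof:* The first claim follows from $P_i(C)\ge P_i(A)$ for $i\in C\subseteq A$.

For the second, sort the products by independent uniform keys in $[0,1]$. Given that the key of $i$ is $u$, each other $j$ is an earlier stopper independently with probability $uh_j$. Now apply the first claim.

For the third, suppose that $i$ is the consumer's favorite in $A\cup\{0\}$ and that $A\setminus\{i\}$ contains no stopper. Then she buys $i$ in every order. This event has probability $P_i(A)\prod_{j\in A\setminus\{i\}}\theta_j$. $\Box$

## 3 Revenue maximizing product selection without sequencing

### 3.1 Worst-case order

Define $\tau(A)=g(A)/(1+h(A))$ and $\tau^*=\max_{|A|\le B}\tau(A)$.

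**Lemma 2.** *Starting from $A$, repeatedly delete from the current set $A'$ a product $i$ with $x_i(A')<\tau(A')h_i$, until there is none. The final set earns at least $\tau(A)$ in every order.*

*Proof:* Each deletion increases $\tau$, because
$$g(A'\setminus\{i\})\ge g(A')-x_i(A')>\tau(A')\,(1+h(A')-h_i).$$
Let $A'$ be the final set, $\tau=\tau(A')$ and $\Theta=\prod_{i\in A'}\theta_i$. Every $x_i(A')-\tau h_i$ is nonnegative, and these numbers sum to $\tau$. For any order $S$, (1) and $\Theta_i^S\ge\Theta$ give
$$\sum_i\Theta_i^Sx_i(A')=\tau\sum_i\Theta_i^Sh_i+\sum_i\Theta_i^S\big(x_i(A')-\tau h_i\big)\ge\tau(1-\Theta)+\Theta\tau=\tau.$$
Lemma 1 completes the proof. $\Box$

**Theorem 1.** *In P.A, P.B and P.G, $V_{\rm wor}\ge\tau^*\ge f(O)/2$.*

*Proof:* The first inequality follows from Lemma 2. By (1), $f(O)=\mathbb E[g(C)]\le\tau^*(1+\mathbb E[h(C)])\le2\tau^*$. $\Box$

### 3.2 Random and preference-dependent orders

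For $t\ge 0$, define
$$\Phi_{\rm ran}(t)=\frac{t}{1-e^{-t}},\qquad \Phi_{\rm pre}(t)=\begin{cases}e^t,&t\le1,\\ et,&t\ge1,\end{cases}$$
with $\Phi_{\rm ran}(0)=1$. Both functions are increasing and convex. For the first, write $\Phi_{\rm ran}(2s)=s+s\coth s$ and note that $(s\coth s)''=2(s\coth s-1)/\sinh^2s\ge0$. For both, $\Phi(t)/t$ is nonincreasing. If $T$ is exponential with mean 1, then

$$\mathbb E[\Phi_{\rm ran}(T)]=\sum_{m\ge1}\int_0^\infty te^{-mt}dt=\frac{\pi^2}6,\qquad \mathbb E[\Phi_{\rm pre}(T)]=1+\int_1^\infty te^{1-t}dt=3.\tag{2}$$

We will see that the ratio is $1/\Phi(1)$ under MNL and $1/\mathbb E[\Phi(T)]$ in general. The two columns of the table thus differ by Jensen's inequality. They agree for the worst-case order because the corresponding function, $1+t$, is linear.

For $y\in[0,1]^\Omega$, let $A_y$ be a random set that contains each $i$ independently with probability $y_i$.

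**Lemma 3.** *Let $t=\sum_iy_ih_i$. There are vectors $0\le z,z'\le y$ such that*
$$\mathbb E\int_0^1M_u(A_z)\,du\ge\frac{\mathbb E[g(A_y)]}{\Phi_{\rm ran}(t)},\qquad \mathbb E[M_1(A_{z'})]\ge\frac{\mathbb E[g(A_y)]}{\Phi_{\rm pre}(t)}.$$

*Proof:* Let $w_i=\mathbb E[x_i(A_y\cup\{i\})]$, so that $\mathbb E[g(A_y)]=\sum_iy_iw_i$. Harris' inequality [14] states that two nonincreasing functions of independent Bernoulli variables are nonnegatively correlated. Apply it to $x_i(A_z\cup\{i\})$ and $\prod_{j\in A_z\setminus\{i\}}(1-uh_j)$. For $z\le y$ the first has mean at least $w_i$. Hence
$$\mathbb E[M_u(A_z)]\ge\sum_iz_iw_i\prod_{j\ne i}(1-uz_jh_j).\tag{3}$$

*Choice of $z$.* If $t=0$, take $z=y$. Otherwise set $z_i=y_i$ whenever $h_i=0$. Raise the other coordinates continuously from $0$ to $y_i$, one at a time in nonincreasing order of $w_i/h_i$. Stop when $\prod_j(1-z_jh_j)=e^{-t}$. This point is reached because $\prod_j(1-y_jh_j)\le e^{-t}$. If $\tau$ is the ratio of the last coordinate raised, then $z_i(w_i-\tau h_i)=y_i(w_i-\tau h_i)^+$ for all $i$.

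Let $\pi_i=\int_0^1\prod_{j\neq i}(1-uz_jh_j)\,du$. Since $1-ua\ge(1-a)^u$ for $a,u\in[0,1]$, we have $\pi_i\ge\int_0^1e^{-tu}du=1/\Phi_{\rm ran}(t)$. Integrating the derivative of $\prod_j(1-uz_jh_j)$ gives $\sum_iz_ih_i\pi_i=1-e^{-t}$. Therefore
$$\sum_iz_iw_i\pi_i=\tau(1-e^{-t})+\sum_iy_i(w_i-\tau h_i)^+\pi_i\ge\frac{\tau t+\sum_iy_i(w_i-\tau h_i)^+}{\Phi_{\rm ran}(t)}\ge\frac{\sum_iy_iw_i}{\Phi_{\rm ran}(t)}.$$
Integrating (3) proves the first claim.

*Choice of $z'$.* Let $s=\max\{t,1\}$ and $z'_i=(1-e^{-y_ih_i/s})/h_i\le y_i$. Here and in the next display, we take limits when $h_i=0$. Then
$$z_i'\prod_{j\ne i}(1-z_j'h_j)=e^{-t/s}\,\frac{e^{y_ih_i/s}-1}{h_i}\ge\frac{y_i}{se^{t/s}}=\frac{y_i}{\Phi_{\rm pre}(t)}.$$
Now use (3) with $z'$ and $u=1$. $\Box$

The next lemma is a form of the classical Garsia–Neveu inequality.

**Lemma 4.** *For any sequence $S$ and $\Phi\in\{\Phi_{\rm ran},\Phi_{\rm pre}\}$, we have $\mathbb E[\Phi(h(C))]\le\mathbb E[\Phi(T)]$.*

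*Proof:* Let $H=h(C)$ and $L(s)=\mathbb E[(H-s)^+]$. For $0\le s<h(S)$, let $i$ be the first product with $h(S_{\le i})>s$. Then $H>s$ exactly when $i$ is browsed. In that case $H-s\le h(C\setminus S_{<i})$, whose conditional mean is at most 1 by (1). So $L(s)\le\Pr[H>s]$, which also holds trivially for $s\ge h(S)$.

Since $L'(s)=-\Pr[H>s]$ almost everywhere and $L(0)\le1$, we get $L(s)\le e^{-s}=\mathbb E[(T-s)^+]$. Now take expectations in
$$\Phi(t)=\Phi(0)+\Phi'(0)t+\int_0^\infty(t-s)^+\Phi''(s)\,ds.\qquad\Box$$

Under MNL, the increments along $O$ give an additive lower bound on the revenue of every subset of $O$.

**Lemma 5.** *In P.A and P.B, let $\delta_i=g(O_{\le i})-g(O_{<i})$ for $i\in O$. Then $\delta_i\ge0$, $f(O)=\sum_i\Theta_i^O\delta_i$, and $g(D)\ge\delta(D)$ for every $D\subseteq O$. In P.A this remains true if some $\alpha_i$ are negative.*

*Proof:* The formula for $f(O)$ follows by telescoping. In P.B the other claims hold because $W$ is increasing and concave. In P.A we use the identity
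$$g(D)=(1-\lambda)\,g(D\setminus\{i\})+\lambda\alpha_i,\qquad\lambda=\frac{\beta_i}{1+\beta(D)}\in(0,1),\quad i\in D.\tag{4}$$

Suppose that some increment is negative, and let $i$ be the last product with $\delta_i<0$. By (4), $\alpha_i<g(O_{\le i})$. For every later $j$ we have $g(O_{\le j})\ge g(O_{\le i})>\alpha_i$, so (4) gives $g(O_{\le j}\setminus\{i\})\ge g(O_{\le j})$.

Delete $i$ and keep the same stoppers. A consumer who ended before $i$ is unaffected. One who ended after $i$ yields at least as much as before. One who ended at $i$ now yields $g(O_{\le j}\setminus\{i\})$ for some later $j$, or $g(O_{<i})$ if $i$ was last. Both are at least $g(O_{\le i})$. This contradicts the choice of $O$ as a shortest maximizer. Thus $\delta_i\ge0$ for all $i$, and (4) gives $\alpha_i\ge g(O_{<i})$.

We prove the last claim by induction on $|D|$. Let $i$ be the last product of $D$ in $O$, and let $D'=D\setminus\{i\}$. Then $\delta(D')\le g(O_{<i})\le\alpha_i$. By (4) and the induction hypothesis,
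$$g(D)\ge\delta(D')+\frac{\beta_i(\alpha_i-\delta(D'))}{1+\beta(D)}\ge\delta(D')+\frac{\beta_i(\alpha_i-g(O_{<i}))}{1+\beta(O_{\le i})}=\delta(D).\qquad\Box$$

**Theorem 2.** *In P.A and P.B, $V_{\rm ran}\ge(1-1/e)f(O)$ and $V_{\rm pre}\ge f(O)/e$. In P.G, $V_{\rm ran}\ge(6/\pi^2)f(O)$ and, for random utility models, $V_{\rm pre}\ge f(O)/3$.*

*Proof:* Let $(V,\Phi)$ be $(V_{\rm ran},\Phi_{\rm ran})$ or $(V_{\rm pre},\Phi_{\rm pre})$. If $y$ is supported on $O$, then all sets in Lemma 3 are feasible. Lemmas 1 and 3 give
$$\mathbb E[g(A_y)]\le V\,\Phi\Big(\sum_iy_ih_i\Big).\tag{5}$$

In P.A and P.B, take $y_i=\Theta_i^O$ for $i\in O$. Lemma 5 gives $\mathbb E[g(A_y)]\ge\sum_iy_i\delta_i=f(O)$. By (1) and (5), $f(O)\le V\Phi(1)$.

In P.G, apply (5) to the indicator vector of each prefix $C$ of $O$. Then $f(O)\le V\,\mathbb E[\Phi(h(C))]$. Lemma 4 and (2) finish the proof. $\Box$

### 3.3 Tightness

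For weights $\delta_i\ge0$, write $\ell(S)=\sum_{i\in S}\Theta_i^S\delta_i$. Given positive weights and a small $\eta>0$, the *light instance* of P.B has $v_i=\eta\delta_i$ and $B=N$. Fixing all markups at 1 gives the light instance of P.A, with $\alpha_i=1$ and $\beta_i=\eta\delta_i$.

At any prices, $\alpha_i\beta_i=v_i\alpha_ie^{1-\alpha_i}\le v_i$. Thus in both light instances,
$$\text{every sequence }S\text{ earns at most }\eta\,\ell(S),\qquad \mathrm{OPT}\ge\frac{\eta\max_S\ell(S)}{1+\eta\,\delta(\Omega)}.\tag{6}$$

**Theorem 3.** *No constant in Theorems 1 and 2 can be increased, even with $f(O)$ replaced by $\mathrm{OPT}$. For P.G this holds already within random utility models.*

*Proof:* Throughout, let $\omega>0$, $\theta=e^{-\omega}$, $h=1-\theta$ and $B=N$. Parts (a)–(c) use light instances. We let $\eta\to0$ first and, where relevant, then $N\to\infty$ and $\omega\to0$.

*(a) Worst-case order.* Take two products with $\theta_1=0$, $\theta_2=1$ and $\delta_1=\delta_2=1$. The sequence $(2,1)$ has $\ell=2$. Every set shown in increasing order of index has $\ell\le1$. This covers all three settings.

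*(b) MNL, random order.* Take $N-1$ ordinary products with continuation probability $\theta$ and weight $h$. Add one product with continuation probability 1 and weight $w=1/(e-2)$. Showing it first gives $\ell\to1+w$.

For a set with $a$ ordinary products, let $s=(a+1)\omega$. Its mean value of $\ell$ is at most
$$1-\theta^a+w\,\frac{1-\theta^{a+1}}{(a+1)h}\le\frac\omega h\cdot\frac{s+w}{\Phi_{\rm ran}(s)}.$$
The tangent to the convex function $\Phi_{\rm ran}$ at 1 is $s\mapsto\Phi_{\rm ran}(1)(s+w)/(1+w)$. So the bound is at most $(\omega/h)(1+w)(1-1/e)$, and $\omega/h\to1$.

*(c) MNL, preference-dependent order.* Take $N$ ordinary products, so that $\max\ell\to1$. Given a set of size $a$ and its prices, the adversary places last the products in $Q=\{i:\alpha_i>0,\ i\succ0\}$. Only these can yield positive revenue. If $Q=\{i\}$, then $i$ is browsed with probability $\theta^{a-1}$.

Conditioning on the exponential variable of $0$ gives $\Pr[i\succ0]\le\beta_i$ and $\Pr[i\succ0,\,j\succ0]\le2\beta_i\beta_j$. Also $\beta_j\le ev_j$ when $\alpha_j>0$. Hence the revenue is at most
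$$\eta ah\theta^{a-1}+2e(\eta Nh)^2\le\eta e^{\omega-1}+O(\eta^2).$$

*(d) A random utility model.* Fix $\Phi\in\{\Phi_{\rm ran},\Phi_{\rm pre}\}$. Put $\psi_m=\Phi(m\omega)/m$ for $m\le N$ and $\psi_{N+1}=0$. Then $\psi_m$ is nonincreasing, while $m\psi_m$ is increasing for $m\le N$. Give every product continuation probability $\theta$, and let $\alpha_i=K^{-i}$ for a large $K$.

For each $1\le i\le m\le N$, create a consumer type with *target* $i$. Her ranking begins
$$N\succ N-1\succ\dots\succ m+1\succ i\succ0,$$
and her probability is $\eta(\psi_m-\psi_{m+1})/\alpha_i$. Choose $\eta$ so that these probabilities sum to 1.

This type buys her target from $C$ exactly when $i\in C$ and $\max C\le m$. So target purchases contribute $\eta|C|\psi_{\max C}$ to $g(C)$. Any other purchase yields at most $\alpha_i/K$. Such purchases contribute at most $\eta N\psi_1/K$ in total, however the order is chosen. We measure revenue in units of $\eta$ and let $K\to\infty$ first, so they can be ignored.

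The sequence $(1,\dots,N)$ earns at least $\sum_{m\le N}h\theta^{m-1}\Phi(m\omega)$. As $N\to\infty$, this tends to $\mathbb E[\Phi(\omega\lceil T/\omega\rceil)]\ge\mathbb E[\Phi(T)]$. By (2), it remains to show that every set $A$ earns at most $1+O(\omega)$, uniformly in $N$. Let $a=|A|\ge1$.

For $\Phi_{\rm pre}$, the adversary places the target last. Since $\max A\ge a$, the revenue is at most $\theta^{a-1}a\psi_a=\theta^{a-1}\Phi_{\rm pre}(a\omega)\le e^\omega$.

For $\Phi_{\rm ran}$, we have $\psi_m=\omega/(1-\theta^m)$. Let $J=|C|$, and let $R$ be the rank of $\max C$ within $A$. The revenue is at most $\mathbb E[J\psi_R]$, and $\psi_R\le\psi_a\,a/R$. Given $J=j$, the set $C$ is a uniform $j$-subset of $A$. For $j\ge2$,
$$\mathbb E\Big[\frac aR\,\Big|\,J=j\Big]=\frac a{\binom aj}\sum_{r=j}^a\frac1r\binom{r-1}{j-1}\le\frac a{(j-1)\binom aj}\sum_{r=j}^a\binom{r-2}{j-2}=\frac j{j-1}.$$
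So $\mathbb E[J\psi_R\mid J=j]\le(j+2)\psi_a$ for $2\le j<a$, and it equals $a\psi_a$ for $j=a$. The case $J=1<a$ contributes at most $h\psi_1=\omega$. Finally, $\mathbb E[J]=(1-\theta^a)/h$ and $\Pr[J<a]\le1-\theta^a$. Thus
$$\mathbb E[J\psi_R]\le\psi_a\mathbb E[J]+2\psi_a\Pr[J<a]+\omega\le\omega/h+3\omega.\qquad\Box$$

### 3.4 Computing the set under MNL

We assume that $\theta_i,\alpha_i,\beta_i$ are given as rationals in P.A. In P.B we assume that $\theta_i,v_i$ are given as rationals, and we count an evaluation of $W$ as one step.

In both settings, $x_i(A)=\gamma_i\,\kappa(b(A))$. In P.A, take $\gamma_i=\alpha_i\beta_i$, $b_i=\beta_i$ and $\kappa(b)=1/(1+b)$. In P.B, take $\gamma_i=b_i=v_i$ and $\kappa(b)=e^{-W(b)}$. In both cases $\kappa(b)$ is nonincreasing and $b\kappa(b)$ is nondecreasing. Define
$$\Pi_u(A)=\prod_{j\in A}(1-uh_j),\qquad\Gamma_u(A)=\sum_{i\in A}\gamma_i\Pi_u(A\setminus\{i\}).$$
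Then $M_u(A)=\kappa(b(A))\Gamma_u(A)$ and $g=M_0$. For a finite $U\subset[0,1]$, the *state* of $A$ consists of $b(A)$, $h(A)$, and $\Pi_u(A),\Gamma_u(A)$ for $u\in U$. We apply standard state trimming [15].

**Description of Algorithm 1.**

1. For the worst-case order, use $U=\{0\}$ and the score $\tau(A)$. For the preference-dependent order, use $U=\{1\}$ and the score $M_1(A)$. For the random order, let $m=\lceil1/\epsilon\rceil$, and use $U=\{1/m,2/m,\dots,1\}$ and the score $\frac1m\sum_{u\in U}M_u(A)$.
2. Start with the list $\{\emptyset\}$. For $j=1,\dots,N$, add $A\cup\{j\}$ for each listed $A$ with $|A|<B$, and then keep one set from each class. Two sets are in the same class if they have the same size and each state coordinate lies in the same cell of a geometric grid with ratio $1+\epsilon/N$. Zero has its own cell.
3. Return the listed set with the highest score. For the worst-case order, first apply the deletions of Lemma 2 to it.

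**Theorem 4.** *In P.A and P.B, for $\epsilon\in(0,1)$, Algorithm 1 earns at least $(c-O(\epsilon))\mathrm{OPT}$. Here $c$ is $1/2$, $1/e$ and $1-1/e$ for the worst-case, preference-dependent and random orders, respectively. The running time is polynomial in the input length and $1/\epsilon$ in the first two cases, and polynomial for fixed $\epsilon$ in the third.*

*Proof:* Adding $j$ changes the state by an affine map with nonnegative coefficients. In particular, $\Gamma_u(A\cup\{j\})=(1-uh_j)\Gamma_u(A)+\gamma_j\Pi_u(A)$. By induction on $j$, for every feasible $A$ the list after round $j$ contains a set of size $|A\cap[j]|$ whose state is coordinatewise within a factor $(1+\epsilon/N)^j$ of that of $A\cap[j]$. By the properties of $\kappa$, the best listed score is at least $e^{-3\epsilon}$ times the best feasible score.

Nonzero coordinates lie in $[2^{-L},2^L]$, where $L$ is polynomial in the input length and $\log(1/\epsilon)$. So the list has size $(NL/\epsilon)^{O(|U|)}$, which gives the running times.

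The first two guarantees now follow from Lemmas 1 and 2 and the proofs of Theorems 1 and 2. For the third, $M_u(A)$ is nonincreasing in $u$. So the score lies between $\int_0^1M_u(A)du-g(A)/m$ and $\int_0^1M_u(A)du$. The random set $A_z$ used for Theorem 2 satisfies
$$\mathbb E[g(A_z)]\le\tau^*(1+\mathbb E[h(A_z)])\le2\tau^*\le2f(O).$$
Its expected score is therefore at least $(1-1/e-2\epsilon)f(O)$. $\Box$

## 4 Joint product selection and tiering

We now give the platform partial control. It chooses $k$ disjoint, possibly empty *tiers* with at most $B$ products in total, together with prices in P.B. The tiers are shown one after another, and an adversary orders each tier without seeing $\succ$. For either P.A or P.B, let $\rho_k$ be the infimum over instances of the best such revenue divided by $\mathrm{OPT}$.

**Theorem 5.** *In both P.A and P.B, $\rho_k\ge\cos^2\frac{\pi}{2k+2}$ for all $k\ge1$, and*
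$$\rho_k=1-\frac{\pi^2/6+o(1)}{k^2}\qquad\text{as }k\to\infty.$$

*Proof:* In P.A, Lemma 5 gives weights such that $\ell(O)=f(O)$ and $f(S)\ge\mathbb E[\delta(C)]=\ell(S)$ for every sequence $S$ of products from $O$. Lemma 6 below then gives both lower bounds. In P.B, apply the same argument to the P.A instance obtained from each fixed price vector. The upper bound follows from Lemma 7 below and (6), with $\eta\to0$. $\Box$

It remains to study the additive objective $\ell$. When $h_i>0$, call $r_i=\delta_i/h_i$ the *rate* of $i$. Then $\ell(S)$ is the expected rate of the first stopper in $S$, counted as 0 if there is none. Hence $\ell^*=\max_S\ell(S)$ is the expected largest rate of a stopper.

### 4.1 Constructing the tiers

**Lemma 6.** *For any weights $\delta\ge0$, some $k$ tiers guarantee $\ell\ge\ell^*\cos^2\frac\pi{2k+2}$. Some $k$ tiers guarantee $\ell\ge\big(1-\frac{\pi^2}{6k^2}-O(k^{-4})\big)\ell^*$, with an absolute implied constant.*

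*Proof:* By continuity, assume $0<\theta_i<1$. Number the products $1,\dots,n$ by nonincreasing rate, and let $\Theta_i=\prod_{j<i}\theta_j$. Give each $i$ an independent *label*, uniform on $(\Theta_{i+1},\Theta_i]$. For $0\le x\le\Theta_i$, a telescoping product gives
$$\Pr[\text{no stopper }j\ge i\text{ has label above }x]=\max\{x,\Theta_{n+1}\}/\Theta_i.\tag{7}$$

Choose angles $0=\phi_0\le\phi_1\le\dots\le\phi_{k+1}=\pi/2$. For $j\le k$, tier $j$ consists of the products with labels in $(\cos^2\phi_j,\cos^2\phi_{j-1}]$. The other products are not shown. Let $\hat r$ be the smallest rate of a stopper in the first tier that contains one, or 0 if no tier does. Given the labels, every order consistent with the tiers has $\ell\ge\mathbb E[\hat r\mid\text{labels}]$.

Fix $0\le s<r_1$. Suppose that exactly the first $m$ products have rate above $s$, and put $F=\Theta_{m+1}$. These are the products with labels above $F$. The largest rate of a stopper exceeds $s$ with probability $1-F$. Choose $j\le k+1$ such that
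$$F_-:=\cos^2\phi_j<F\le F_+:=\cos^2\phi_{j-1}.$$
Each of the following disjoint events implies $\hat r>s$.

- Some stopper has label above $F_+$. By (7), this has probability $1-F_+$.
- When $j\le k$: the largest label of a stopper lies in $(F,F_+]$, and no stopper has label in $(F_-,F]$. The two conditions concern disjoint sets of products. By (7), the probability is at least $(F_+-F)F_-/F$.

The last expression is zero when $j=k+1$. So in all cases $\Pr[\hat r>s]\ge(1-F)(1-\lambda)$, where
$$\lambda=\frac{(F_+-F)(F-F_-)}{F(1-F)}=1-\frac{F_+F_-}{F}-\frac{(1-F_+)(1-F_-)}{1-F}.$$
Suppose that the angles, possibly random, give $\mathbb E[\lambda]\le\bar\lambda$ for every $F\in(0,1)$. Integrating over $s$ yields $\mathbb E[\hat r]\ge(1-\bar\lambda)\ell^*$. Some realization of the tiers then guarantees this value.

*Equally spaced angles.* By the Cauchy–Schwarz inequality,
$$\lambda\le1-\Big(\sqrt{F_+F_-}+\sqrt{(1-F_+)(1-F_-)}\Big)^2=\sin^2(\phi_j-\phi_{j-1}).$$
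Taking $\phi_j=j\pi/(2k+2)$ proves the first claim.

*Randomly shifted angles.* Assume $k\ge4$ and let $\Delta=\pi/(2k)$. Take $\phi_j=\xi+(j-1)\Delta$ for $1\le j\le k$, with $\xi$ uniform on $[0,\Delta]$. Write $F=\cos^2\phi$, $\mu=\phi-\phi_{j-1}$ and $\nu=\phi_j-\phi$. With $\chi=2\cot2\phi$,
$$\lambda=\frac{4\sin\mu\,\sin\nu\,\sin(2\phi-\mu)\sin(2\phi+\nu)}{\sin^22\phi}=(\sin2\mu-\chi\sin^2\mu)(\sin2\nu+\chi\sin^2\nu).$$

If $\Delta\le\phi\le\pi/2-\Delta$, then $\nu$ is uniform on $[0,\Delta]$ and $\mu=\Delta-\nu$. The terms linear in $\chi$ cancel in expectation, and the quadratic term is nonpositive. Thus
$$\mathbb E[\lambda]\le4\,\mathbb E[\mu\nu]=\frac{2\Delta^2}3=\frac{\pi^2}{6k^2}.$$

If $\phi=a\Delta$ with $0<a<1$, then $\nu$ is still uniform and $\mu=\min\{\Delta-\nu,\phi\}$. Replacing each sine in the first expression by its argument costs a factor $1+O(\Delta^2)$. Up to that factor, $\mathbb E[\lambda]/\Delta^2$ equals
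$$\int_0^a\Big(1-\frac{w^2}{a^2}\Big)\big((1+w)^2-a^2\big)dw+\int_a^1(w^2-a^2)\,dw=\frac13+\frac{2a}3-\frac{a^2}2+\frac{2a^3}{15}.$$
This is at most $\frac23-\frac13(1-a)^2\le\frac23$. The case $\phi>\pi/2-\Delta$ is symmetric. $\Box$

### 4.2 A matching instance

**Lemma 7.** *For each large $k$ there are positive weights and continuation probabilities for which every choice of $k$ tiers has a consistent order with $\ell\le\big(1-\frac{\pi^2/6-o(1)}{k^2}\big)\ell^*$.*

*Proof:* Let $n=k^2$, $d=\pi/(2n)$ and $\varphi_i=id$. For $1\le i<n$, set
$$\theta_i=\frac{\cos^2\varphi_i}{\cos^2\varphi_{i-1}},\qquad r_i=\cot\varphi_i.$$
Let $I$ be the stopper with the smallest index among all products. Then $\Pr[I=i]=\sin d\,\sin(2\varphi_i-d)$. As $k\to\infty$,
$$\ell^*=\mathbb E[r_I]\to\int_0^{\pi/2}\sin2\varphi\,\cot\varphi\,d\varphi=\frac\pi2.$$

Given any tiers, show each in decreasing order of index. Let $J$ be the first stopper shown. The loss $\ell^*-\ell$ equals $\mathbb E[r_I-r_J]$, and $r_I\ge r_J$ always. As before, a missing stopper has rate 0.

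Fix a small $\epsilon>0$. Call $i$ *central* if $\epsilon\le\varphi_i\le\pi/2-\epsilon$. Uniformly over central products,
$$\Pr[I=i]=(1+o(1))\,d\sin2\varphi_i,\qquad h_i=(1+o(1))\,2d\tan\varphi_i.$$
Call a central $i$ *good* if $\Pr[J=i\mid I=i]\ge1-\epsilon$, and *bad* otherwise. Good products are necessarily shown.

Choose $\zeta\in(0,\epsilon)$, depending only on $\epsilon$, so that $1-\cos^2(\varphi+\zeta)/\cos^2\varphi\le\epsilon/2$ on $[\epsilon,\pi/2-\epsilon]$. For central $i$, the products with angles in $(\varphi_i,\varphi_i+\zeta]$ then contain a stopper with probability at most $\epsilon/2$. If $i$ is bad, it follows that, given $I=i$,
$$r_J\le\cot(\varphi_i+\zeta)\le r_i-\zeta$$
with probability at least $\epsilon/2$. So if at least $\epsilon n$ products are bad, the loss is bounded below by a positive constant depending only on $\epsilon$. This is more than we need.

Otherwise, at least $(1-3\epsilon)n$ products are good when $k$ is large. Let $i<j$ be good products in the same tier. Then $j$ is shown before $i$, so
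$$\Pr[J=j\mid I=i]\ge h_j\Pr[J=i\mid I=i]\ge(1-\epsilon)h_j.$$
Up to a factor $1-\epsilon-o(1)$, the event $\{I=i,\,J=j\}$ contributes to the loss at least
$$d\sin2\varphi_i\cdot2d\tan\varphi_j\cdot(\cot\varphi_i-\cot\varphi_j)=4d^2\,\frac{\cos\varphi_i\sin(\varphi_j-\varphi_i)}{\cos\varphi_j}\ge4d^3(j-i).$$
The inequality uses $\cos\varphi_j\le\cos\varphi_i\cos(\varphi_j-\varphi_i)$ and $\tan x\ge x$.

The pairwise differences of $a$ distinct integers sum to at least $(a^3-a)/6$. Summing over the $k$ tiers and using convexity, the loss is at least
$$(1-\epsilon-o(1))\,\frac{2d^3}{3}\Big(\frac{(1-3\epsilon)^3n^3}{k^2}-n\Big)=(1-O(\epsilon)-o(1))\,\frac{\pi^3}{12k^2}.$$
Dividing by $\ell^*\to\pi/2$ and letting $\epsilon\to0$ proves the lemma. $\Box$

## 5 Conclusion

Under the cascade browse model with a regular choice model, a well-chosen set earns half of the optimal revenue in every order, and this cannot be improved. We also found the exact guarantees for random and preference-dependent orders, which are strictly better under MNL than over all random utility models. Under MNL, a few tiers recover most of the remaining revenue. The exact value of $\rho_k$ for fixed $k\ge2$ remains open, as does the value of tiers under general choice models.

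## References

[1] S. Tang, J. Yuan, Product sequencing and pricing under cascade browse model, arXiv:1911.12513.

[2] D. Kempe, M. Mahdian, A cascade model for externalities in sponsored search, WINE, 2008.

[3] E. Samuel-Cahn, Comparison of threshold stop rules and maximum for independent nonnegative random variables, Annals of Probability 12 (1984).

[4] J. Correa, P. Foncea, R. Hoeksma, T. Oosterwijk, T. Vredeveld, Posted price mechanisms for a random stream of customers, EC, 2017.

[5] S. Ehsani, M. Hajiaghayi, T. Kesselheim, S. Singla, Prophet secretary for combinatorial auctions and matroids, SODA, 2018.

[6] V. Livanos, Simple and optimal greedy online contention resolution schemes, arXiv:2111.13253.

[7] R. Udwani, Submodular order functions and assortment optimization, arXiv:2107.02743.

[8] V. Goyal, S. Humair, O. Papadigenopoulos, A. Zeevi, MNL-Prophet: Sequential assortment selection under uncertainty, arXiv:2308.05207.

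[9] A. Aouad, D. Segev, Display optimization for vertically differentiated locations under multinomial logit preferences, Management Science 67 (2021).

[10] G. Gallego, A. Li, V.-A. Truong, X. Wang, Approximation algorithms for product framing and pricing, Operations Research 68 (2020).

[11] R. Wilson, Efficient and competitive rationing, Econometrica 57 (1989).

[12] L. Blumrosen, N. Nisan, I. Segal, Auctions with severely bounded communication, Journal of Artificial Intelligence Research 28 (2007).

[13] W. J. Hopp, X. Xu, Product line selection and pricing with modularity in design, Manufacturing & Service Operations Management 7 (2005).

[14] T. E. Harris, A lower bound for the critical probability in a certain percolation process, Proceedings of the Cambridge Philosophical Society 56 (1960).

[15] G. J. Woeginger, When does a dynamic programming formulation guarantee the existence of a fully polynomial time approximation scheme (FPTAS)?, INFORMS Journal on Computing 12 (2000).
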